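# MULTIUSER OPTIMIZATION: A SHORT PROOF OF THE PRIMAL-DUAL ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiuser problem, several users minimize a joint convex cost under shared convex constraints, and each controls one block of the decision vector. Koshal, Nedić and Shanbhag analyzed a regularized primal-dual method for this problem in which every user, as well as the multiplier update, has its own steplength. For compact convex primal and dual sets and Lipschitz gradients, their main theorem bounds the one-step change in the Euclidean distance to the regularized solution. The bound has three cases, each with its own argument. We give a short, self-contained proof that handles all steplengths in one calculation. The proof tracks a single scalar that enters the primal and dual estimates with opposite signs. Under the same assumptions, it yields a factor that is never larger than the original one. The factor is strictly smaller when the user steplengths are not all equal and the dual steplength exceeds the smallest of them.

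## 1. Introduction

This paper concerns a distributed method for the multiuser problem

$$
\begin{aligned}
\text{minimize}\quad & f(x)=\sum_{i=1}^N f_i(x_i)+c(x)\\
\text{subject to}\quad & d_j(x)\le 0,\quad j=1,\dots,m,\qquad x_i\in X_i,\quad i=1,\dots,N.
\end{aligned}
\tag{1.1}
$$

User $i$ chooses the block $x_i$ of $x=(x_1,\dots,x_N)$, and the convex functions $c$ and $d_j$ tie the blocks together. In the method of Koshal, Nedić and Shanbhag [4], user $i$ takes projected gradient steps on a regularized Lagrangian with steplength $\alpha_i$, while the multipliers take projected ascent steps with steplength $\tau$. The main result there, [4, Theorem 3.5], gives an explicit factor bounding each Euclidean error in terms of the preceding one. It thereby measures the cost of leaving the steplengths uncoordinated.

Our goal is a simpler proof of that theorem. The proof in [4] first shows that the primal-dual mapping is strongly monotone and Lipschitz. It then argues separately for $\tau$ below, within and above the range of the $\alpha_i$. In each of the two outer cases, it returns to the Lagrangian to derive a further estimate.

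We avoid these separate arguments by keeping the primal and dual halves of the monotonicity inequality apart. One half contains a scalar $\sigma$, and the other contains $-\sigma$. Equal steplengths cancel this scalar, and unequal steplengths leave a multiple of it. Thus convexity is used once, and all that remains is to bound $|\sigma|$.

We know of no proof of the full theorem other than the original. The closest later result is that of Yousefian, Nedić and Shanbhag [8, Lemma 3(a)], who treat block steplengths for a general strongly monotone Lipschitz mapping; see also [7] for a related perturbation argument. Without noise, their bound gives the middle case of the theorem. It does not give the outer cases in general, because it multiplies the gap between primal and dual steplengths by twice the Lipschitz constant of the whole mapping. The corresponding coefficients in [4] do not involve the Lipschitz constants of the gradients.

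Another standard approach weights the norm by the inverse steplengths; see, for example, [5, Section 3]. Converting such a one-step bound to the squared Euclidean norm costs the ratio of the largest to the smallest steplength. This loss persists when all steplengths are scaled toward zero, whereas the factor in [4] tends to one. Other related work treats asynchronous updates [3] and heterogeneous steplengths for quadratic programs [1].

Several of our ingredients are borrowed. Expanding the square after a nonexpansive projection is standard [2, Chapter 12]. The cancellation of coupling terms is the classical reason why saddle functions give monotone mappings [6], and it also underlies [4, Lemma 3.4]. The Lipschitz computation, the comparison of user steplengths with a reference value, and the use of the arithmetic-geometric mean inequality on cross terms come from [4]. We contribute the reduction to $\sigma$, a reference steplength that gives one formula for all cases, and a condition that explains and improves the constants. No result of [4] is assumed.

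Section 2 sets out the assumptions and the method, and Section 3 contains the proof. Section 4 tests the bound on a scalar example, and Section 5 concludes.

Vectors are columns, and inequalities between vectors are componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We write $\Pi_Z$ for the Euclidean projection onto $Z$, and $t_+=\max\{t,0\}$.

## 2. Problem Formulation

Let $X=X_1\times\cdots\times X_N\subset\mathbb R^n$, where $X_i\subset\mathbb R^{n_i}$. Let $d=(d_1,\dots,d_m)^T$, and let $\nabla d(x)$ be its $m\times n$ Jacobian. We fix regularization parameters $\nu,\epsilon>0$ and a set $\mathcal D_\nu\subset\mathbb R^m_+$ of admissible multipliers.

**Assumption 1.** *The sets $X_1,\dots,X_N$ and $\mathcal D_\nu$ are nonempty, compact and convex.*

**Assumption 2.** *The functions $f,d_1,\dots,d_m:\mathbb R^n\to\mathbb R$ are convex and continuously differentiable. Their gradients are Lipschitz on $X$ with constants $L,L_1,\dots,L_m$, respectively.*

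Both assumptions hold in the setting of [4, Theorem 3.5]. There, $\mathcal D_\nu$ is built from a Slater point, but that construction plays no role in our proof.

The regularized Lagrangian and its primal-dual mapping are

$$
\mathcal L_{\nu,\epsilon}(x,\lambda)=f(x)+\frac\nu2\|x\|^2+\lambda^Td(x)-\frac\epsilon2\|\lambda\|^2,
$$

$$
\Phi(x,\lambda)=\big(\nabla f(x)+\nu x+\nabla d(x)^T\lambda,\ \ \epsilon\lambda-d(x)\big).
$$

Put $Z=X\times\mathcal D_\nu$. The regularized solution $z_{\nu,\epsilon}\in Z$ is defined by

$$
(z-z_{\nu,\epsilon})^T\Phi(z_{\nu,\epsilon})\ge0\qquad\text{for all }z\in Z.
\tag{2.1}
$$

It exists because a variational inequality with a continuous mapping on a nonempty compact convex set has a solution [2, Corollary 2.2.5]. Uniqueness will follow from Lemma 3.1.

Given positive steplengths $\alpha_1,\dots,\alpha_N,\tau$ and a point $z^0\in Z$, the method generates $z^k=(x^k,\lambda^k)$ by

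$$
x_i^{k+1}=\Pi_{X_i}\big(x_i^k-\alpha_i\nabla_{x_i}\mathcal L_{\nu,\epsilon}(z^k)\big),\qquad
\lambda^{k+1}=\Pi_{\mathcal D_\nu}\big(\lambda^k+\tau\nabla_\lambda\mathcal L_{\nu,\epsilon}(z^k)\big).
\tag{2.2}
$$

The condition $z^0\in Z$ is implicit in [4], where the Lipschitz bound is established on $Z$. In matrix form, (2.2) reads $z^{k+1}=T(z^k)$, with

$$
T(z)=\Pi_Z\big(z-S\Phi(z)\big),\qquad S=\operatorname{diag}(\alpha_1I_{n_1},\dots,\alpha_NI_{n_N},\tau I_m).
$$

Since $Z$ is a product, (2.1) holds block by block, so it remains true with $S\Phi$ in place of $\Phi$. By the variational characterization of the projection,

$$
T(z_{\nu,\epsilon})=z_{\nu,\epsilon}.
\tag{2.3}
$$

Let $M_d$ be any upper bound for $\|\nabla d(x)\|$ on $X$. This covers the constant $M_d$ of [4] whether the matrix norm there is read as the spectral or the Frobenius norm. As in [4], we set

$$
\mu=\min\{\nu,\epsilon\},\qquad M_\nu=\max_{\lambda\in\mathcal D_\nu}\|\lambda\|,\qquad L_d=\Big(\sum_{j=1}^mL_j^2\Big)^{1/2},
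$$

$$
L_\Phi=\sqrt{(L+\nu+M_d+M_\nu L_d)^2+(M_d+\epsilon)^2}.
$$

Finally, $\alpha_{\min}$ and $\alpha_{\max}$ are the smallest and largest user steplengths, and

$$
\Delta=\alpha_{\max}-\alpha_{\min},\qquad \Gamma=\|S\|=\max\{\alpha_{\max},\tau\}.
$$

## 3. Analysis of the Regularized Primal-Dual Method

Section 3.1 collects what we need about $\Phi$, and Section 3.2 derives the error bound. Section 3.3 allows each user its own regularization parameter.

### 3.1. Properties of the mapping

For two points $z=(x,\lambda)$ and $z'=(x',\lambda')$ of $Z$, write

$$
e=(u,w)=z-z',\qquad g=(p,r)=\Phi(z)-\Phi(z'),\qquad \sigma=w^T\big(d(x)-d(x')\big).
$$

**Lemma 3.1.** *Under Assumptions 1 and 2,*

$$
u^Tp\ge\nu\|u\|^2+\sigma,\qquad w^Tr=\epsilon\|w\|^2-\sigma,
\tag{3.1}
$$

$$
|\sigma|\le M_d\|u\|\,\|w\|,\qquad \|g\|\le L_\Phi\|e\|.
\tag{3.2}
$$

*Proof.* With $\delta=d(x)-d(x')$, we have

$$
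p=\nabla f(x)-\nabla f(x')+\nu u+\nabla d(x)^T\lambda-\nabla d(x')^T\lambda',\qquad r=\epsilon w-\delta.
$$

The formula for $r$ gives the equality in (3.1). Convexity of the $d_j$ gives $\nabla d(x')u\le\delta\le\nabla d(x)u$. Since $\lambda,\lambda'\ge0$ and $\nabla f$ is monotone,

$$
u^Tp\ge\nu\|u\|^2+\lambda^T\delta-(\lambda')^T\delta=\nu\|u\|^2+\sigma.
$$

The mean value inequality gives $\|\delta\|\le M_d\|u\|$, and hence the bound on $|\sigma|$. The last two terms of $p$ sum to $(\nabla d(x)-\nabla d(x'))^T\lambda+\nabla d(x')^Tw$, and the matrix in parentheses has Frobenius norm at most $L_d\|u\|$. Therefore

$$
\|g\|\le\|p\|+\|r\|\le(L+\nu+M_\nu L_d+M_d)\|u\|+(M_d+\epsilon)\|w\|\le L_\Phi\|e\|,
$$

where the last step is the Cauchy–Schwarz inequality. □

If $z$ and $z'$ both solve (2.1), then $u^Tp+w^Tr\le0$, so (3.1) forces $z=z'$.

### 3.2. The error bound

We now bound the Lipschitz constant of $T$ for arbitrary positive steplengths.

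**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and let $\kappa_1,\kappa_2\ge0$ satisfy*

$$
\kappa_1(\kappa_1+2\nu)\ge M_d^2,\qquad \kappa_2(\kappa_2+2\epsilon)\ge M_d^2.
\tag{3.3}
$$

*Then $\|T(z)-T(z')\|^2\le\hat q\,\|z-z'\|^2$ for all $z,z'\in Z$, where*

$$
\hat q=1+\Gamma^2L_\Phi^2+2\Delta L_\Phi-2\mu\min\{\alpha_{\max},\tau\}
+\kappa_1(\alpha_{\min}-\tau)_++\kappa_2(\tau-\alpha_{\max})_+.
$$

*Proof.* Put $P=u^Tp$ and $Q=w^Tr$. Let $\alpha$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $\tau$, so that $\|S-\operatorname{diag}(\alpha I_n,\tau I_m)\|\le\Delta$. Since $\Pi_Z$ is nonexpansive and $\|g\|\le L_\Phi\|e\|$,

$$
\begin{aligned}
\|T(z)-T(z')\|^2&\le\|e\|^2+\|Sg\|^2-2e^TSg\\
&\le(1+\Gamma^2L_\Phi^2+2\Delta L_\Phi)\|e\|^2-2(\alpha P+\tau Q).
\end{aligned}
\tag{3.4}
$$

Splitting off the common weight $\min\{\alpha,\tau\}=\min\{\alpha_{\max},\tau\}$ gives

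$$
\alpha P+\tau Q=\min\{\alpha_{\max},\tau\}(P+Q)+(\alpha_{\min}-\tau)_+P+(\tau-\alpha_{\max})_+Q.
\tag{3.5}
$$

By (3.2), (3.3) and the arithmetic-geometric mean inequality,

$$
2|\sigma|\le(\kappa_1+2\nu)\|u\|^2+\kappa_1\|w\|^2,\qquad
2|\sigma|\le\kappa_2\|u\|^2+(\kappa_2+2\epsilon)\|w\|^2.
$$

Hence (3.1) yields

$$
P+Q\ge\mu\|e\|^2,\qquad 2P\ge-\kappa_1\|e\|^2,\qquad 2Q\ge-\kappa_2\|e\|^2.
$$

The coefficients in (3.5) are nonnegative, so substituting these bounds into (3.5) and then (3.4) proves the claim. □

The theorem of Koshal, Nedić and Shanbhag follows from one choice of $\kappa_1$ and $\kappa_2$.

**Corollary 3.3** ([4, Theorem 3.5]). *Under Assumptions 1 and 2, the iterates of (2.2), started in $Z$, satisfy*

$$
\|z^{k+1}-z_{\nu,\epsilon}\|\le\sqrt{q_{\nu,\epsilon}}\;\|z^k-z_{\nu,\epsilon}\|\qquad\text{for all }k\ge0,
$$

*where*

$$
q_{\nu,\epsilon}=1+2\Delta L_\Phi+
\begin{cases}
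\alpha_{\max}^2L_\Phi^2-2\mu\tau+(\alpha_{\min}-\tau)\max\{1-2\nu,M_d^2\}, & \tau<\alpha_{\min},\\[2pt]
\alpha_{\max}^2L_\Phi^2-2\mu\alpha_{\min}, & \alpha_{\min}\le\tau<\alpha_{\max},\\[2pt]
\tau^2L_\Phi^2-2\mu\alpha_{\min}+(\tau-\alpha_{\min})\max\{1-2\epsilon,M_d^2\}, & \alpha_{\max}\le\tau.
\end{cases}
$$

*Proof.* Take $\kappa_1=\max\{1-2\nu,M_d^2\}$ and $\kappa_2=\max\{1-2\epsilon,M_d^2\}$. In each product in (3.3), the first factor is at least $M_d^2$ and the second is at least $1$. Apply Theorem 3.2 to $z^k$ and $z_{\nu,\epsilon}$, and use (2.3). On the three lines above, $q_{\nu,\epsilon}-\hat q$ equals

$$
0,\qquad 2\mu(\tau-\alpha_{\min}),\qquad (2\mu+\kappa_2)\Delta,
\tag{3.6}
$$

respectively, and each of these is nonnegative. □

This completes the proof of the original theorem. The rest of the paper records some by-products.

By (3.6), the factor $\hat q$ is strictly smaller than $q_{\nu,\epsilon}$ whenever $\Delta>0$ and $\tau>\alpha_{\min}$. Condition (3.3) also admits the simple choice $\kappa_1=\kappa_2=M_d$, and its smallest solutions are

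$$
\kappa_1=\sqrt{\nu^2+M_d^2}-\nu,\qquad \kappa_2=\sqrt{\epsilon^2+M_d^2}-\epsilon.
\tag{3.7}
$$

As in [4], the factor need not be below one. It is continuous in the steplengths, and it equals $1-2\mu\tau+\tau^2L_\Phi^2$ when they all equal $\tau$. Hence $T$ is a contraction whenever all steplengths are sufficiently close to a common value in $(0,2\mu/L_\Phi^2)$.

### 3.3. Extension to user-specific regularization

Suppose that user $i$ regularizes with its own parameter $\nu_i>0$. The term $\nu x$ in $\Phi$ then becomes $Vx$, where $V=\operatorname{diag}(\nu_1I_{n_1},\dots,\nu_NI_{n_N})$. Let $\nu_{\min}$ and $\nu_{\max}$ be the smallest and largest $\nu_i$, and let $M_\nu$ still denote the largest norm of an admissible multiplier. The next statement corresponds to [4, Corollary 3.9].

**Corollary 3.4.** *Under Assumptions 1 and 2, Theorem 3.2 and Corollary 3.3 hold for the modified mapping and its solution of (2.1), with $\nu$ replaced by $\nu_{\max}$ in $L_\Phi$ and by $\nu_{\min}$ in $\mu$, in (3.3) and in $1-2\nu$.*

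*Proof.* In the proof of Lemma 3.1, use $u^TVu\ge\nu_{\min}\|u\|^2$ for (3.1) and $\|Vu\|\le\nu_{\max}\|u\|$ for (3.2). The later proofs use only (2.3), (3.1) and (3.2). □

## 4. Case Study

A scalar problem shows that a Euclidean bound must penalize the gap between the primal and dual steplengths. Take

$$
N=n=m=1,\qquad f=0,\qquad d(x)=x,\qquad X=[-1,1],\qquad \mathcal D_\nu=[0,1],\qquad \nu=\epsilon=\mu.
$$

Then $\Phi(x,\lambda)=(\mu x+\lambda,\ \mu\lambda-x)$ and $z_{\nu,\epsilon}=0$. With $M_d=1$, both constants in (3.7) equal the positive root $\kappa$ of $\kappa^2+2\mu\kappa=1$.

Let the primal steplength be $\alpha<\tau$, and let $z=t(1,\kappa)$ with $t>0$. The dual component of $z-S\Phi(z)$ is $t(\kappa+\tau(1-\mu\kappa))>0$, so the projection is inactive for small $t$. With $z'=0$, we have

$$
P+Q=\mu\|z\|^2,\qquad 2Q=2t^2(\mu\kappa^2-\kappa)=-\kappa\|z\|^2.
$$

Consequently,

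$$
\|T(z)\|^2=\big(1-2\mu\alpha+\kappa(\tau-\alpha)\big)\|z\|^2+\|S\Phi(z)\|^2.
$$

In this example, the terms of $\hat q$ that are linear in the steplengths are therefore exact for the choice (3.7). If $\tau/\alpha>1+2\mu/\kappa$, the step from $z$ increases the Euclidean error, however small the steplengths are. This concerns a single step and does not imply that the method diverges.

## 5. Summary and conclusions

For convex multiuser problems with Lipschitz gradients and compact convex primal and dual sets, we have proved [4, Theorem 3.5] from one elementary lemma and one expansion of a square. The two relations in (3.1) replace both the strong monotonicity argument and the additional estimates made for the individual orderings of the steplengths. The same calculation bounds the iteration map between any two points of $Z$ and allows user-specific regularization. It also identifies the coefficients $\max\{1-2\nu,M_d^2\}$ and $\max\{1-2\epsilon,M_d^2\}$ as particular solutions of (3.3).
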